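\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\d}{\mathrm{d}}
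\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\bar}{\overline}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A short proof for non-convex spherical spin glasses]{A short proof of the free energy formula for\\ non-convex multi-species spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Mourrat showed that the limit free energy of a multi-species mixed $p$-spin spherical model, with external fields and a possibly non-convex covariance function, is given by a Hopf formula and solves a Hamilton--Jacobi equation. We give a short proof of their theorem. The main step compares the second moment of the overlap at one level of a finite cascade with its first moment at the next level. It uses only integration by parts and a variance bound for linear functions under a log-concave measure. One interpolation then gives both bounds on the free energy.
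\end{abstract}

\maketitle

\section{Introduction}
\label{s.intro}

This paper gives a short proof of the formula of Chen and Mourrat \cite{CM} for the limit free energy of multi-species spherical spin glasses. We begin with the model, mostly in their notation. The set $\{1,\ldots,N\}$ is divided into blocks $(I_{N,s})_{s\in\sS}$ of sizes $N_s$, indexed by a finite set $\sS$ of species. The proportions $\lambda_N:=(N_s/N)_{s\in\sS}$ converge to some $\lambda_\infty\in(0,1]^\sS$, and $N$ is always taken large enough that $N_s\ge3$ for all $s$. We write $x^s$ for the restriction of $x\in\R^N$ to $I_{N,s}$. The Hamiltonian $H_N$ is the centered Gaussian field such that
\begin{equation*}
\E[H_N(\sigma)H_N(\tau)]=N\xi(R_N(\sigma,\tau)),\qquad R_N(\sigma,\tau):=\big(N^{-1}\sigma^s\cdot\tau^s\big)_{s\in\sS},
\end{equation*}
where the series
\begin{equation}
\label{e.xi}
\xi(x)=\sum_{n\ge1}\ \sum_{s_1,\ldots,s_n\in\sS}\beta_{s_1,\ldots,s_n}^2\,x_{s_1}\cdots x_{s_n}
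\end{equation}
converges absolutely for every $x\in\R^\sS$. The function $\xi$ need not be convex. Let $P_N$ be the uniform probability measure on the product of spheres $\{\sigma\in\R^N:|\sigma^s|^2=N_s\text{ for all }s\}$. Fix $h\in\R^\sS$, and let $\mathbf h\in\R^N$ be the vector whose entries on $I_{N,s}$ equal $h^s$. For $t\ge0$, the free energy is
\begin{equation}
\label{e.F0}
\bar F_N(t,0):=-\frac1N\E\log\int\exp\Big(\sqrt{2t}\,H_N(\sigma)-Nt\xi(\lambda_N)+\mathbf h\cdot\sigma\Big)P_N(\d\sigma).
\end{equation}

For $r\in[1,\infty]$, denote by $\cQ_r^\sS$ the cone of paths in $L^r([0,1);\R^\sS)$ whose components are nonnegative, nondecreasing and right-continuous. We set
\begin{equation*}
\cP:=\{p\in\cQ_\infty^\sS:p^s\le\lambda_{\infty,s}\text{ for all }s\in\sS\},
\end{equation*}
which is the set $\cQ^\sS_{\infty,\le\lambda_\infty}$ of \cite{CM}. We abbreviate $\la p,q\ra:=\int_0^1p(u)\cdot q(u)\,\d u$ and $\int\xi(p):=\int_0^1\xi(p(u))\,\d u$. Adding a hierarchical Gaussian field to \eqref{e.F0} produces the enriched free energy $\bar F_N(t,q)$, $q\in\cQ_1^\sS$, whose definition is recalled in \eqref{e.F}. We will check that $\psi(q):=\lim_{N\to\infty}\bar F_N(0,q)$ exists, and we put
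\begin{equation*}
\cJ_{t,q}(q',p):=\psi(q')+\la q-q',p\ra+t\int\xi(p).
\end{equation*}

\begin{theorem}[{\cite[Theorem~1.1]{CM}}]
\label{t.main}
For all $t\ge0$ and $q\in\cQ_2^\sS$,
\begin{equation}
\label{e.main}
\lim_{N\to\infty}\bar F_N(t,q)=f(t,q):=\sup_{p\in\cP}\ \inf_{q'\in\cQ_\infty^\sS}\cJ_{t,q}(q',p).
\end{equation}
The function $f$ is the unique Lipschitz viscosity solution of
\begin{equation}
\label{e.hj}
\partial_tf-\int\xi(\partial_qf)=0\quad\text{on }\R_+\times\cQ_2^\sS,\qquad f(0,\cdot)=\psi.
\end{equation}
\end{theorem}

For convex $\xi$, the limit of \eqref{e.F0} was found in \cite{Tal,WKC,BS}. Particular non-convex models were studied in \cite{AC,BaikLee,Subag}, among other works. The proof of Theorem~\ref{t.main} in \cite{CM} follows the plan of \cite{CIM}. Its lower bound is imported from the Hamilton--Jacobi theory of \cite{Mou,CX}. Its upper bound is a long cavity computation on the sphere, which relies on several perturbations, the Ghirlanda--Guerra identities and synchronization. The treatment of spherical vector spins in \cite{Chen} also uses the bound of \cite{Mou}, together with the results of \cite{CMvec,Ho,BCHIM} for product measures.

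The works closest to ours belong to a second line of research, started by Aronow and Lopatto \cite{AL} for the Sherrington--Kirkpatrick model. They observed that the Gaussian disorder is log-concave conditionally on a sampled configuration, and that a transitive symmetry allows one to remove the conditioning. We borrow this observation. It was developed in \cite{Ho,BM,BCHIM} for non-convex models with bounded spins. In \cite{BM,BCHIM}, it yields an approximate form of \eqref{e.hj} at finite $N$, by way of a Parisi equation in dimension $N$ and an associated diffusion. The limit is then identified by a comparison principle in \cite{BM}. In \cite{BCHIM}, it is identified through the joint convexity of the free energy, which comes from a Brascamp--Lieb inequality with matrix-valued weights. For centered Ising spins, there is also a derivation by the adaptive interpolation method of Barbier and Macris \cite{BaMa}; see \cite{Interp} and the account in \cite[Section~1]{BCHIM}.

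Our main simplification is in the control of the overlap, which is the core of the problem. The method of \cite{AL} applies the Brascamp--Lieb inequality, weighted by the inverse Hessian of the potential, to a nonlinear function of the conditional means of the spins. We show that linear functions suffice. Let $\xi$ be a polynomial, and replace $\mathbf h$ by a Gaussian field, which is harmless on the sphere. Let $q$ have $k$ steps of equal length, with initial value and jumps at least $\delta\in(0,1]$ in every species. If $\sR_j^s$ is the overlap in species $s$ of two replicas that separate after level $j$ of the cascade, then
\begin{equation}
\label{e.key}
\big(\bE[(\sR_{j-1}^s)^2]\big)^{1/2}\le\bE[\sR_j^s]+\frac{3k^2}{\delta\sqrt N},\qquad1\le j\le k-1.
\end{equation}
This inequality telescopes. The $k$ variances of the overlaps thus have a bounded sum for large $N$, and \eqref{e.hj} holds up to an error of order $1/k$.

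The rest of the argument is finite-dimensional. For each step path $p\in\cP$, an adaptive interpolation gives a path $y(p)$, continuous in $p$, such that $\bar F_N(t,q)$ is close to $\cJ_{t,q}(y(p),p)$. This is already the lower bound in \eqref{e.main}. Brouwer's theorem provides a $p$ with $p=\nabla\psi(y(p))$. Since $\psi$ is convex, $y(p)$ then minimizes $\cJ_{t,q}(\cdot,p)$, which is the upper bound. No priority is claimed for the use of adaptive interpolation.

The proof involves no cavity computation, ultrametricity, stochastic calculus, concentration of the free energy, or convexity of $\bar F_N$. It uses no result of \cite{CM}, and does not use the bound of \cite{Mou}. Beyond two standard facts attached to the definition of $\bar F_N$, the inputs for \eqref{e.main} are the variance bound \eqref{e.BL} and Brouwer's theorem. The statement about \eqref{e.hj} is verified separately, with a minimax theorem and a smooth variational principle.

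\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{s.enriched} computes the derivatives of the enriched free energy and its initial condition. Section~\ref{s.overlap} proves \eqref{e.key}, and Section~\ref{s.interp} deduces \eqref{e.main}. In these three sections, $\xi$ is a polynomial. Section~\ref{s.hj} treats the equation \eqref{e.hj} for general $\xi$, and Section~\ref{s.conclusion} completes the proof by truncating the series \eqref{e.xi}.

\section{Enriched model and initial condition}
\label{s.enriched}

In this section, we write the enriched free energy at a step path as a finite-dimensional Gaussian integral. We then differentiate it, and compute its limit at $t=0$.

\subsection{Step paths and the recursive formula}

Let $\mathfrak R$ be a Poisson--Dirichlet cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. For $q\in\cQ_\infty^\sS$, set $q(1):=\lim_{u\uparrow1}q(u)$. Given $\mathfrak R$, let $w^q(\alpha)\in\R^N$ have independent centered Gaussian coordinates, independent of $H_N$, with covariance $q^s(\alpha\wedge\alpha')$ in species $s$. The enriched free energy is
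\begin{equation}
\label{e.F}
\bar F_N(t,q):=t\xi(\lambda_N)+\lambda_N\cdot q(1)-\frac1N\E\log\iint e^{\sqrt{2t}H_N(\sigma)+(\sqrt2w^q(\alpha)+\mathbf h)\cdot\sigma}P_N(\d\sigma)\,\mathfrak R(\d\alpha).
\end{equation}
We need two standard facts about it. The first is the estimate
\begin{equation}
\label{e.lip}
|\bar F_N(t,q)-\bar F_N(t,q')|\le|q-q'|_{L^1},
\end{equation}
by which $\bar F_N(t,\cdot)$ is defined on all of $\cQ_1^\sS$; see \cite[Section~3]{Mou} and \cite[Proposition~5.1]{CMvec}. The second is the recursive formula \eqref{e.F.step} below.

Fix an integer $k\ge2$, and set $m_j:=j/k$. Let $E_k$ be the space of $\R^\sS$-valued paths $q$ that take a constant value $q_j$ on each interval $[m_j,m_{j+1})$, $0\le j\le k-1$; we put $q_{-1}:=0$. Gradients on $E_k$ are taken with respect to $\la\cdot,\cdot\ra$. We write $\cC_k:=E_k\cap\cQ_\infty^\sS$ and $\cP_k:=E_k\cap\cP$. The interior $\cC_k^\circ$ of $\cC_k$ consists of the paths with $q_j^s>q_{j-1}^s$ for all $j$ and $s$. Let $\pi_k$ be the operator that averages a path over each of the $k$ intervals. With $\iota(u):=(u,\ldots,u)$, every $q\in\cQ_1^\sS$ satisfies
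\begin{equation}
\label{e.approx}
q^{(k)}:=\pi_k(q+\iota/k)\in\cC_k^\circ\qquad\text{and}\qquad\lim_{k\to\infty}|q^{(k)}-q|_{L^1}=0.
\end{equation}

\emph{From here to the end of Section~\ref{s.interp}, we assume that $\xi$ is a polynomial.} We can then take $H_N(\sigma)=g\cdot\Phi(\sigma)$, where $g$ is a finite-dimensional standard Gaussian vector and
\begin{equation*}
\Phi(\sigma):=\big(\beta_{s_1,\ldots,s_n}N^{(1-n)/2}\,\sigma^{s_1}\otimes\cdots\otimes\sigma^{s_n}\big)_{n,s_1,\ldots,s_n},\qquad\Phi(\sigma)\cdot\Phi(\tau)=N\xi(R_N(\sigma,\tau)).
\end{equation*}
Let $\mathsf O_N$ be the group of orthogonal maps of $\R^N$ that preserve each block. It acts transitively on the support of $P_N$. For each $O\in\mathsf O_N$, we have $\Phi(O\sigma)=\widetilde O\Phi(\sigma)$ for an orthogonal map $\widetilde O$.

Let $\omega:=(g,z_0,\ldots,z_{k-1})$, with $z_j\in\R^N$, and let $\gamma$ denote the standard Gaussian measure in any dimension. Given a function $X$ of $\omega$, we define functions $X_j$ of $(g,z_0,\ldots,z_j)$ and a number $\sT(X)$ by
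\begin{equation}
\label{e.rec}
X_{k-1}:=X,\qquad X_{j-1}:=\frac1{m_j}\log\int e^{m_jX_j}\gamma(\d z_j)\quad(1\le j\le k-1),\qquad\sT(X):=\int X_0\,\d\gamma.
\end{equation}
The map $\sT$ is monotone and commutes with the addition of constants. The recursive formula, see \cite[Theorem~2.9]{Pan} and \cite[Proposition~4.6]{CMvec}, states that for $q\in\cC_k$,
\begin{equation}
\label{e.F.step}
\bar F_N(t,q)=t\xi(\lambda_N)+\lambda_N\cdot q_{k-1}-\frac1N\sT\Big(\log\int e^{\sqrt{2t}H_N(\sigma)+(\bar w+\mathbf h)\cdot\sigma}P_N(\d\sigma)\Big),
\end{equation}
where $\bar w^s:=\sum_j(2q_j^s-2q_{j-1}^s)^{1/2}z_j^s$.

The field $\mathbf h$ breaks the symmetry under $\mathsf O_N$. We restore it by a familiar device for spherical models, which is to make this field Gaussian. For $q\in\cC_k$, set
\begin{equation}
\label{e.a}
a_j^s:=2(q_j^s-q_{j-1}^s)+(h^s)^2\mathbf 1_{\{j=0\}},\qquad w^s:=\sum_{j=0}^{k-1}\sqrt{a_j^s}\,z_j^s,\qquad U:=\sqrt{2t}\,g\cdot\Phi(\sigma)+w\cdot\sigma,
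\end{equation}
and
\begin{equation}
\label{e.FN}
X:=\log\int e^UP_N(\d\sigma),\qquad F_N(t,q):=t\xi(\lambda_N)+\lambda_N\cdot q_{k-1}-\frac1N\sT(X).
\end{equation}

\begin{lemma}[Gaussian external field]
\label{l.field}
For all $t\ge0$ and $q\in\cC_k$, we have $|\bar F_N(t,q)-F_N(t,q)|\le|h|\sqrt{2/N}$.
\end{lemma}

\begin{proof}
Let $\varphi(v)$ be the right side of \eqref{e.F.step} with $v\in\R^N$ in place of $\mathbf h$. This function is $N^{-1/2}$-Lipschitz, and by invariance under $\mathsf O_N$ it depends only on $(|v^s|)_{s\in\sS}$. Take $v^s=h^s\zeta^s$, with $\zeta$ an independent standard Gaussian vector. Then $\E\varphi(v)=F_N(t,q)$, because $v$ merges with the term in $z_0$. It remains to note that $|\mathbf h^s|=|h^s|\sqrt{N_s}$ and $\E(|\zeta^s|-\sqrt{N_s})^2\le N_s^{-1}\E(|\zeta^s|^2-N_s)^2=2$.
\end{proof}

\subsection{Derivatives of the free energy}

Let $q\in\cC_k^\circ$, and let $(X_j)$ be built from the function $X$ in \eqref{e.FN}. Let $\bP$ be the law of $(\omega,\sigma)$ whose density with respect to $\gamma\otimes P_N$ is
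\begin{equation}
\label{e.density}
e^{U-X_{k-1}}\prod_{j=1}^{k-1}e^{m_j(X_j-X_{j-1})}=\exp\Big(U-\frac1k\sum_{j=0}^{k-1}X_j\Big).
\end{equation}
Let $\cF_j$ be generated by $(g,z_0,\ldots,z_j)$. On the left side of \eqref{e.density}, the first factor is the conditional density of $\sigma$ given $\omega$, and the factor indexed by $j$ is that of $z_j$ given $\cF_{j-1}$. We write $\bE$ for the expectation under $\bP$, as well as $\bE_j:=\bE[\,\cdot\mid\cF_j]$ and $\bE_{-1}:=\bE$. For $0\le j\le k-1$, we set
\begin{equation*}
M_j:=\bE_j\sigma,\qquad Y_j^s:=\frac{\sigma^s\cdot z_j^s}{\sqrt{a_j^s}},\qquad\text{and we put}\qquad Y_k^s:=N_s.
\end{equation*}
We also let $\sR_j:=R_N(\sigma,\tau)$, where $\tau$ is a conditionally independent copy of $\sigma$ given $\cF_j$.

Differentiating \eqref{e.rec} gives
\begin{equation}
\label{e.chain}
\partial X_j=\bE_j[\partial U]
\end{equation}
whenever $\partial$ is a derivative in a parameter of $U$ or in one of the variables $g,z_0,\ldots,z_j$. In particular, $X_j$ is Lipschitz in $\omega$, so the conditional density of $z_j$ is at most $e^{C(1+|z_j|)}$, with $C$ locally bounded in the parameters at fixed $N$. By induction, $X_j$ is smooth in $\omega$, $\sqrt{2t}$ and $(\sqrt{a_l^s})_{l,s}$, with derivatives of polynomial growth in $\omega$. This justifies the differentiations and integrations by parts below. It also shows that $F_N$ is a smooth function of $(\sqrt t,q)\in\R_+\times\cC_k^\circ$.

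\begin{lemma}[Integration by parts]
\label{l.ibp}
For $q\in\cC_k^\circ$, $0\le j\le k-1$ and $s\in\sS$, we have
\begin{equation}
\label{e.ibp}
\bE_{j-1}|M_j^s|^2=k\,\bE_{j-1}[Y_{j+1}^s-Y_j^s].
\end{equation}
The gradient of $F_N$ in $q$ and, for $t>0$, its derivative in $t$ are given by
\begin{equation}
\label{e.der}
(\nabla F_N)_j=\bE\sR_j,\qquad\partial_tF_N=\frac1k\sum_{j=0}^{k-1}\bE\xi(\sR_j).
\end{equation}
The path $\nabla F_N$ belongs to $\cC_k$ and is bounded by $\lambda_N$ in each component.
\end{lemma}

\begin{proof}
By \eqref{e.chain}, the gradient in $z_j^s$ of the logarithm of \eqref{e.density} is $\sqrt{a_j^s}\,(\sigma^s-\frac1k\sum_{l\ge j}M_l^s)$. We integrate by parts in $z_j^s$ and use $\bE_l[\sigma^s\cdot M_l^s]=|M_l^s|^2$ to get
\begin{equation*}
\bE_{j-1}Y_j^s=N_s-\frac1k\sum_{l=j}^{k-1}\bE_{j-1}|M_l^s|^2.
\end{equation*}
This also holds for $j=k$. Applying $\bE_{j-1}$ to the identity at $j+1$ and subtracting the identity at $j$ gives \eqref{e.ibp}.

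By \eqref{e.chain}, the derivative of $\sT(X)$ in $a_j^s$ is $\frac12\bE Y_j^s$. Therefore
\begin{equation*}
(\nabla F_N)_j^s=k\,\frac{\partial F_N}{\partial q_j^s}=\frac kN\bE[Y_{j+1}^s-Y_j^s]=\frac1N\bE|M_j^s|^2=\bE\sR_j^s.
\end{equation*}
This quantity lies in $[0,N_s/N]$, and it is nondecreasing in $j$ since $(M_j)$ is a martingale. Finally, integration by parts in $g$ gives
\begin{equation*}
\partial_t\sT(X)=\frac{\bE[g\cdot\Phi(\sigma)]}{\sqrt{2t}}=\bE|\Phi(\sigma)|^2-\frac1k\sum_{j=0}^{k-1}\bE|\bE_j\Phi(\sigma)|^2=N\xi(\lambda_N)-\frac Nk\sum_{j=0}^{k-1}\bE\xi(\sR_j).\qedhere
\end{equation*}
\end{proof}

\subsection{The initial condition}

We compute $\psi$ by comparing the sphere with a Gaussian measure, an idea used in \cite[Section~3]{Tal}. The rearrangement that shows convexity, in Step~3 below, is taken from \cite[Section~2.3]{CM}.

\begin{proposition}[Initial condition]
\label{p.psi}
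The limit $\psi(q)=\lim_N\bar F_N(0,q)$ exists for every $q\in\cQ_1^\sS$. The function $\psi$ is convex and $1$-Lipschitz for the $L^1$ norm, and
\begin{equation}
\label{e.support}
\psi(q)-\psi(q')\le\sup_{p\in\cP}\la p,q-q'\ra,\qquad q,q'\in\cQ_1^\sS.
\end{equation}
Its restriction to $\cC_k^\circ$ is smooth, with gradient $\nabla\psi$ in $\cP_k$. Moreover, $F_N(0,\cdot)$ converges to $\psi$ uniformly on bounded subsets of $\cC_k$.
\end{proposition}

\begin{proof}
Let $q\in\cC_k^\circ$ and $t=0$. We have $X=\sum_s\Lambda_{N_s}(w^s)$, where $\Lambda_n$ is the log-Laplace transform of the uniform measure on the sphere of radius $\sqrt n$ in $\R^n$. The blocks are independent under $\gamma$, so $\sT(X)=\sum_s\sT(\Lambda_{N_s}(w^s))$. In Steps~1 and~2, we fix a species, drop the index $s$, and write $n=N_s$.

\smallskip
\noindent\emph{Step 1: A quadratic model.}
For $c>0$, set $c_j:=c+\sum_{l=1}^jm_la_l$ and $b:=c_{k-1}$, and define
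\begin{equation*}
G(c,a):=\frac{a_0}{2c}+\sum_{j=1}^{k-1}\frac1{2m_j}\log\frac{c_j}{c_{j-1}}+\frac{b-1-\log b}2.
\end{equation*}
We have
\begin{equation}
\label{e.dG}
2\,\partial_cG=1-\frac1b-\frac{a_0}{c^2}-\sum_{j=1}^{k-1}\frac{a_j}{c_{j-1}c_j}.
\end{equation}
As a function of $c$, this expression increases from $-\infty$ to $1$ with a positive derivative. Hence $G(\cdot,a)$ has a unique minimizer, which is smooth in $a$ by the implicit function theorem. We take $c$ to be this minimizer. Then \eqref{e.dG} vanishes, and in particular $b>1$.

Let $\theta(r):=\frac{r^2}{2b}+\frac12(b-1-\log b)$ and $\Theta:=n\theta(|w|/\sqrt n)$. The Gaussian integral
\begin{equation*}
\frac1{m_j}\log\int\exp\Big(\frac{m_j|x+\sqrt{a_j}z|^2}{2c_j}\Big)\gamma(\d z)=\frac{|x|^2}{2c_{j-1}}+\frac n{2m_j}\log\frac{c_j}{c_{j-1}}
\end{equation*}
shows that $\sT(\Theta)=nG(c,a)$. Let $\bE^\Theta$ be the expectation under the measure with density $\prod_{j\ge1}e^{m_j(\Theta_j-\Theta_{j-1})}$ with respect to $\gamma$, and let $w_j:=\sum_{l\le j}\sqrt{a_l}z_l$. Under this measure and given the past, $w_j$ is Gaussian with mean $(c_j/c_{j-1})w_{j-1}$ and covariance $(a_jc_j/c_{j-1})I$. So $(w_j/c_j)_j$ has independent centered Gaussian increments, of covariance $a_j(c_{j-1}c_j)^{-1}I$. Since \eqref{e.dG} vanishes, $w=w_{k-1}$ is a centered Gaussian vector with covariance $r_*^2I$, where $r_*:=\sqrt{b(b-1)}$.

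\smallskip
\noindent\emph{Step 2: Comparison with the sphere.}
Write $\Lambda_n(w)=n\ell_n(|w|/\sqrt n)$. The function $\ell_n$ is $1$-Lipschitz and vanishes at $0$. A coordinate of a uniform unit vector in $\R^n$ has density proportional to $(1-x^2)^{(n-3)/2}$, so Laplace's method gives
\begin{equation*}
\lim_{n\to\infty}\ell_n(r)=\ell(r):=\max_{|x|<1}\Big(rx+\frac12\log(1-x^2)\Big),
\end{equation*}
locally uniformly in $r\ge0$. The inequalities
\begin{equation*}
rx\le\frac{r^2}{2b}+\frac{bx^2}2\qquad\text{and}\qquad\log(1-x^2)\le b(1-x^2)-1-\log b
\end{equation*}
show that $\ell\le\theta$. Both are equalities at $(r,x)=(r_*,r_*/b)$, so $\ell(r_*)=\theta(r_*)$. For $r\ge2b$, we also have $\ell_n(r)\le r\le\theta(r)$. Thus $\Lambda_n(w)\le\Theta+o(n)$ uniformly in $w$, and $\sT(\Lambda_n(w))\le\sT(\Theta)+o(n)$. In the other direction, Jensen's inequality at each level of \eqref{e.rec}, followed by the law of large numbers, gives
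\begin{equation*}
\sT(\Lambda_n(w))-\sT(\Theta)\ge\bE^\Theta[\Lambda_n(w)-\Theta]=n\big(\ell(r_*)-\theta(r_*)\big)+o(n)=o(n).
\end{equation*}
By Lemma~\ref{l.field}, the limit $\psi$ therefore exists on $\cC_k^\circ$, where it is the smooth function
\begin{equation}
\label{e.psi}
\psi(q)=\sum_{s\in\sS}\lambda_{\infty,s}\Big(q_{k-1}^s-\min_{c>0}G(c,a^s)\Big).
\end{equation}
By \eqref{e.lip} and \eqref{e.approx}, it exists and is $1$-Lipschitz on $\cQ_1^\sS$. The uniform convergence on bounded subsets of $\cC_k$ follows from \eqref{e.lip} and Lemma~\ref{l.field}.

\smallskip
\noindent\emph{Step 3: Convexity and slopes.}
Since $m_k=1$, we can write
\begin{equation*}
G(c,a)=\frac{a_0}{2c}-\frac{\log c}{2m_1}+\frac{c_{k-1}-1}2+\sum_{j=1}^{k-1}\Big(\frac1{2m_j}-\frac1{2m_{j+1}}\Big)\log c_j.
\end{equation*}
For fixed $c$, each $c_j$ is affine in $a$, so $G(c,\cdot)$ is concave. As $a$ is affine in $q$, the function \eqref{e.psi} is convex on $\cC_k^\circ$. The map $q\mapsto q^{(k)}$ in \eqref{e.approx} is affine, so $\psi$ is convex on $\cQ_1^\sS$.

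For $q,q'\in\cC_k^\circ$, Lemma~\ref{l.ibp} and the mean value theorem give $F_N(0,q)-F_N(0,q')=\la p_N,q-q'\ra$ for some $p_N\in\cC_k$ bounded by $\lambda_N$. Along a subsequence, $p_N$ converges to an element of $\cP_k$. Hence
\begin{equation*}
\psi(q)-\psi(q')\le\max_{p\in\cP_k}\la p,q-q'\ra.
\end{equation*}
With \eqref{e.approx}, this proves \eqref{e.support}. It also gives $\la\nabla\psi(q'),\kappa\ra\le\max_{p\in\cP_k}\la p,\kappa\ra$ for every $\kappa\in E_k$. Since $\cP_k$ is compact and convex, it contains $\nabla\psi(q')$.
\end{proof}

\section{Fluctuations of the overlap}
\label{s.overlap}

This section proves \eqref{e.key} and the following consequence of it.

\begin{proposition}[Approximate equation]
\label{p.pde}
There is a constant $C$, depending only on $\xi$ and $|\sS|$, with the following property. Let $t>0$ and $\delta\in(0,1]$, and let $q\in\cC_k$ satisfy $q_j^s-q_{j-1}^s\ge\delta$ for all $0\le j\le k-1$ and $s\in\sS$. Then
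\begin{equation*}
\Big|\partial_tF_N(t,q)-\int\xi(\nabla F_N(t,q))\Big|\le C\Big(\frac1k+\frac{k^2}{\delta\sqrt N}\Big).
\end{equation*}
\end{proposition}

We fix such $t$, $\delta$ and $q$ for the whole section, and note that $a_j^s\ge\delta$. We use the following special case of \cite[Theorem~4.1]{BL}. If a random vector $\omega\in\R^d$ has Lebesgue density $e^{-V}$, with $V$ of class $C^2$ and $\nabla^2V\ge I$, then
\begin{equation}
\label{e.BL}
\Var(v\cdot\omega)\le|v|^2\qquad\text{for every }v\in\R^d.
\end{equation}
The first lemma is where the observation of \cite{AL} enters.

\begin{lemma}[Linear observables]
\label{l.linear}
Under $\bP$, we have $\Var(Y_j^s)\le N/\delta$ for all $0\le j\le k$ and $s\in\sS$.
\end{lemma}

\begin{proof}
We may assume that $j<k$. The function $U$ is linear in $\omega$. By H\"older's inequality, $X$ and then each $X_l$ are convex in $\omega$. In view of \eqref{e.density}, the conditional law of $\omega$ given $\sigma$ satisfies the hypothesis of \eqref{e.BL}. Since $Y_j^s$ is linear in $\omega$, we get $\Var(Y_j^s\mid\sigma)\le N_s/a_j^s\le N/\delta$.

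For $O\in\mathsf O_N$, the map $(g,(z_l)_l,\sigma)\mapsto(\widetilde Og,(Oz_l)_l,O\sigma)$ preserves $\gamma\otimes P_N$, $U$, every $X_l$, and $Y_j^s$. So $(Y_j^s,O\sigma)$ and $(Y_j^s,\sigma)$ have the same law under $\bP$. Averaging over the Haar measure and using transitivity, we see that $Y_j^s$ is independent of $\sigma$. Its variance thus equals its conditional variance.
\end{proof}

The second lemma bounds the covariance matrix $\Gamma_j^s:=\Cov(\sigma^s\mid\cF_j)$. Its proof begins by comparing this matrix with a Hessian, as is done in continuous time in \cite[Lemma~3.1]{BM}. It ends with the fact that a Fisher information matrix is positive semidefinite.

\begin{lemma}[Conditional covariance]
\label{l.cov}
For all $1\le j\le k-1$ and $s\in\sS$, we have $0\le\bE_{j-1}\Gamma_j^s\le k^2\delta^{-1}I$.
\end{lemma}

\begin{proof}
Add $x\cdot\sigma^s$ to $U$, and let $A_j$ be the Hessian of $X_j$ in $x$ at $x=0$. The corresponding gradient is $M_j^s$. We have $A_{k-1}=\Gamma_{k-1}^s$. Differentiating \eqref{e.rec} twice, and using the law of total covariance, we obtain
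\begin{equation*}
A_{j-1}=\bE_{j-1}A_j+m_j\Cov(M_j^s\mid\cF_{j-1}),\qquad\Gamma_{j-1}^s=\bE_{j-1}\Gamma_j^s+\Cov(M_j^s\mid\cF_{j-1}).
\end{equation*}
Since $m_j\ge1/k$, a backward induction gives $\Gamma_j^s\le kA_j$ for all $j$.

Given $\cF_{j-1}$, the vector $z_j$ has a Lebesgue density $\rho$ proportional to $\exp(m_jX_j-|z_j|^2/2)$. With derivatives taken in $z_j^s$, integration by parts yields
\begin{equation*}
0\le\bE_{j-1}\big[(\nabla\log\rho)^{\otimes2}\big]=-\bE_{j-1}\nabla^2\log\rho=I-m_ja_j^s\,\bE_{j-1}A_j.
\end{equation*}
Hence $\bE_{j-1}A_j\le k\delta^{-1}I$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of \eqref{e.key} and of Proposition~\ref{p.pde}]
Fix $s\in\sS$, and set $p_j:=\bE\sR_j^s$ and $r_j:=(\bE[(\sR_j^s)^2])^{1/2}$, so that $0\le p_j\le r_j\le1$. Let $\|\cdot\|$ be the Hilbert--Schmidt norm. For $1\le j\le k-1$, the definition of $\sR_{j-1}$ and Lemma~\ref{l.cov} give
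\begin{align*}
N\big(\bE_{j-1}[(\sR_{j-1}^s)^2]\big)^{1/2}=\big\|\bE_{j-1}[\sigma^s\otimes\sigma^s]\big\|
&=\big\|\bE_{j-1}[M_j^s\otimes M_j^s]+\bE_{j-1}\Gamma_j^s\big\|\\
&\le\bE_{j-1}|M_j^s|^2+k^2\delta^{-1}\sqrt N.
\end{align*}
The random variable $\bE_{j-1}|M_j^s|^2$ has mean $Np_j$. By \eqref{e.ibp} and Lemma~\ref{l.linear}, its standard deviation is at most $2k\sqrt{N/\delta}$. Taking $L^2(\bP)$ norms in the display, we get $r_{j-1}\le p_j+3k^2/(\delta\sqrt N)$, which is \eqref{e.key}. It follows that
\begin{equation*}
\sum_{j=0}^{k-1}\Var(\sR_j^s)\le2\sum_{j=0}^{k-1}(r_j-p_j)=2(r_{k-1}-p_0)+2\sum_{j=1}^{k-1}(r_{j-1}-p_j)\le2+\frac{6k^3}{\delta\sqrt N}.
\end{equation*}
Taylor's formula on $[-1,1]^\sS$ gives $|\bE\xi(\sR_j)-\xi(\bE\sR_j)|\le C\sum_s\Var(\sR_j^s)$. We average over $j$ and conclude with \eqref{e.der}.
\end{proof}

\section{Interpolation and the two bounds}
\label{s.interp}

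We now prove \eqref{e.main} for polynomial $\xi$. The constants $C$ depend only on $\xi$ and $|\sS|$. Setting $\psi^*(p):=\sup_{q'\in\cQ_\infty^\sS}(\la p,q'\ra-\psi(q'))$, we can write
\begin{equation}
\label{e.hopf}
f(t,q)=\sup_{p\in\cP}\Big\{\la p,q\ra+t\int\xi(p)-\psi^*(p)\Big\},\qquad t\ge0,\quad q\in\cQ_1^\sS.
\end{equation}
We have $\psi^*\ge-\psi(0)$, with equality at $p=0$ by \eqref{e.support}. So $f$ is finite, jointly convex, Lipschitz in $t$, and $1$-Lipschitz in $q$ for the $L^1$ norm. These remarks hold for every $\xi$ of the form \eqref{e.xi}.

As in \cite{BaMa}, our interpolating path solves an ordinary differential equation driven by the mean overlap.

\begin{proposition}[Interpolation]
\label{p.interp}
Let $t\ge0$ and $q\in\cC_k^\circ$. There are continuous maps $y_N:\cP_k\to\cC_k^\circ$ such that
\begin{equation*}
\limsup_{N\to\infty}\ \sup_{p\in\cP_k}\big|\bar F_N(t,q)-\cJ_{t,q}(y_N(p),p)\big|\le\frac{Ct}k.
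\end{equation*}
\end{proposition}

\begin{proof}
For $p,p'\in\cC_k$, define
\begin{equation}
\label{e.secant}
B(p,p'):=\int_0^1\nabla\xi\big((1-r)p+rp'\big)\,\d r,\quad\text{so that}\quad\la B(p,p'),p'-p\ra=\int\xi(p')-\int\xi(p).
\end{equation}
The coefficients of $\xi$ are nonnegative, so $B(p,p')\in\cC_k$. Given $p\in\cP_k$, consider the equation
\begin{equation*}
\dot y(u)=B\big(p,\nabla F_N(t-u,y(u))\big),\qquad y(0)=q.
\end{equation*}
The right side and its derivative in $y$ are continuous in $(u,y,p)\in[0,t]\times\cC_k^\circ\times\cP_k$. By Lemma~\ref{l.ibp}, the right side belongs to $\cC_k$ and is bounded by $\nabla\xi(1,\ldots,1)$ in each component. The solution thus stays in
\begin{equation*}
K:=\{q+\kappa:\kappa\in\cC_k,\ \kappa\le t\nabla\xi(1,\ldots,1)\},
\end{equation*}
a compact subset of $\cC_k^\circ$ that does not depend on $N$ or $p$. It is therefore defined on all of $[0,t]$, and $y_N(p):=y(t)$ is continuous in $p$. By \eqref{e.secant}, for $0<u<t$,
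\begin{equation*}
\frac{\d}{\d u}\Big(F_N(t-u,y(u))-\la p,y(u)\ra\Big)=-\int\xi(p)-\Big(\partial_tF_N-\int\xi(\nabla F_N)\Big)(t-u,y(u)).
\end{equation*}
Proposition~\ref{p.pde} applies on $K$ with some $\delta>0$ depending only on $q$. Integrating over $u$, we obtain
\begin{equation*}
\Big|F_N(t,q)-F_N(0,y_N(p))-\la q-y_N(p),p\ra-t\int\xi(p)\Big|\le Ct\Big(\frac1k+\frac{k^2}{\delta\sqrt N}\Big).
\end{equation*}
We conclude by Lemma~\ref{l.field} and the uniform convergence of $F_N(0,\cdot)$ to $\psi$ on $K$.
\end{proof}

\begin{corollary}[The limit for polynomial $\xi$]
\label{c.poly}
If $\xi$ is a polynomial, then $\bar F_N(t,q)$ converges to $f(t,q)$ for all $t\ge0$ and $q\in\cQ_1^\sS$.
\end{corollary}

\begin{proof}
Both $\bar F_N(t,\cdot)$ and $f(t,\cdot)$ are $1$-Lipschitz for the $L^1$ norm. By \eqref{e.approx}, it is enough to show that $\limsup_N|\bar F_N(t,q)-f(t,q)|\le Ct/k$ when $q\in\cC_k^\circ$.

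\smallskip
\noindent\emph{Step 1: Lower bound.}
Let $p\in\cP$. Then $\pi_kp\in\cP_k$, and $|p-\pi_kp|_{L^1}\le1/k$ by the monotonicity of $p$. Set $y:=y_N(\pi_kp)$. Since $q-y\in E_k$, we have $\la q-y,\pi_kp\ra=\la q-y,p\ra$, and so
\begin{equation*}
\cJ_{t,q}(y,\pi_kp)\ge\cJ_{t,q}(y,p)-\frac{Ct}k\ge\inf_{q'\in\cQ_\infty^\sS}\cJ_{t,q}(q',p)-\frac{Ct}k.
\end{equation*}
We apply Proposition~\ref{p.interp} and take the supremum over $p$, to get $\liminf_N\bar F_N(t,q)\ge f(t,q)-Ct/k$.

\smallskip
\noindent\emph{Step 2: Upper bound.}
By Proposition~\ref{p.psi}, $\nabla\psi\circ y_N$ is a continuous map from the compact convex set $\cP_k\subseteq E_k$ to itself. By Brouwer's theorem, it has a fixed point $p$. Set $y:=y_N(p)$, so that $p=\nabla\psi(y)$.

Let $q'\in\cQ_\infty^\sS$. Two nondecreasing functions on an interval are nonnegatively correlated, so $\la p',\pi_kq'-q'\ra\le0$ for every $p'\in\cP$. By \eqref{e.support} and then the convexity of $\psi$ on $\cC_k$,
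\begin{equation*}
\psi(q')\ge\psi(\pi_kq')\ge\psi(y)+\la p,\pi_kq'-y\ra=\psi(y)+\la p,q'-y\ra.
\end{equation*}
This says that $\cJ_{t,q}(y,p)=\inf_{q'}\cJ_{t,q}(q',p)$, which is at most $f(t,q)$. The estimate in Proposition~\ref{p.interp} is uniform in $p$, so $\limsup_N\bar F_N(t,q)\le f(t,q)+Ct/k$.
\end{proof}

\section{Hamilton--Jacobi equation}
\label{s.hj}

In this section, $\xi$ is any function of the form \eqref{e.xi}. The fact that a Hopf formula with convex initial data is the viscosity solution is classical in finite dimensions \cite{BE}, and was extended to cones of paths in \cite{CX}. We include a direct verification, after recalling the notion of solution used in \cite{CX,CM}.

Let $\cQ^*$ be the set of $\kappa\in L^2:=L^2([0,1);\R^\sS)$ such that $\la\kappa,r\ra\ge0$ for all $r\in\cQ_2^\sS$. Let $\bar\xi$ be any regularization of $\xi$ in the sense of \cite[Definition~4.2]{CX}. We use only that $\bar\xi$ is a Lipschitz function on $\R_+^\sS$, that it equals $\xi$ where $|x|\le1$, and that $\bar\xi$ and its increments $\bar\xi(\cdot+x)-\bar\xi$, $x\in\R_+^\sS$, are nondecreasing in each coordinate. Set
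\begin{equation*}
\sH(\kappa):=\inf\Big\{\int\bar\xi(p):p\in\cQ_2^\sS,\ p-\kappa\in\cQ^*\Big\},\qquad\kappa\in L^2.
\end{equation*}
A test function is a function $\phi$ on $(0,\infty)\times\cQ_2^\sS$ that has a first-order expansion with quadratic remainder at each point, with a continuous derivative $(\partial_t\phi,\partial_q\phi)\in\R\times L^2$. A continuous function $u$ on $\R_+\times\cQ_2^\sS$ is a viscosity solution of the equation in \eqref{e.hj} if, for every test function $\phi$, the quantity $\partial_t\phi-\sH(\partial_q\phi)$ is nonpositive at local maxima of $u-\phi$ and nonnegative at local minima. Extrema are relative to $(0,\infty)\times\cQ_2^\sS$.

We need three properties of $\sH$, as in \cite[Lemma~4.6]{CX}:
\begin{equation}
\label{e.H}
\sH(\kappa')\ge\sH(\kappa)\ \text{ if }\kappa'-\kappa\in\cQ^*,\qquad\sH\text{ is Lipschitz},\qquad\sH(p)=\int\xi(p)\ \text{ for }p\in\cP.
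\end{equation}
The first is immediate. For the second, let $\Pi$ be the projection onto the closed convex cone $\cQ_2^\sS$. If $p$ is a competitor for $\kappa$, then $p+\Pi(\kappa'-\kappa)$ is one for $\kappa'$, and $|\Pi(\kappa'-\kappa)|_{L^2}\le|\kappa'-\kappa|_{L^2}$. For the third, since $|\lambda_\infty|\le1$, it suffices to see that $\int\bar\xi(p')\ge\int\bar\xi(p)$ whenever $p,p'\in\cQ_2^\sS$ and $p'-p\in\cQ^*$. If $\bar\xi$ is smooth, this follows from \eqref{e.secant} written for $\bar\xi$, because $B(p,p')\in\cQ_2^\sS$. The general case follows by mollification.

\begin{proposition}[Viscosity solution]
\label{p.visc}
For every regularization $\bar\xi$, the function $f$ is the unique Lipschitz viscosity solution of \eqref{e.hj}.
\end{proposition}

\begin{proof}
We have seen that $f$ is Lipschitz and convex. The function $f(0,\cdot)$ does not depend on $\xi$, and equals $\psi$ by Corollary~\ref{c.poly}. The set $\cP$ is convex, and it is compact in $L^2$ by Helly's selection theorem. In Steps~1 and~2, $\phi$ is a test function and $(\tau,\kappa):=(\partial_t\phi,\partial_q\phi)(t,q)$.

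\smallskip
\noindent\emph{Step 1: Subsolution.}
Suppose that $f-\phi$ has a local maximum at $(t,q)$. Since $\psi^*$ is lower semicontinuous, the supremum in \eqref{e.hopf} is attained at some $p$. For $(t',q')$ near $(t,q)$,
\begin{equation*}
\phi(t',q')-\phi(t,q)\ge f(t',q')-f(t,q)\ge(t'-t)\sH(p)+\la p,q'-q\ra.
\end{equation*}
Varying $t'$ gives $\tau=\sH(p)$. Taking $q'=q+\eps r$ with $r\in\cQ_2^\sS$ gives $\kappa-p\in\cQ^*$. By \eqref{e.H}, we get $\tau\le\sH(\kappa)$.

\smallskip
\noindent\emph{Step 2: Supersolution.}
Suppose that $f-\phi$ has a local minimum at $(t,q)$. By convexity, $f(t',q')\ge f(t,q)+\tau(t'-t)+\la\kappa,q'-q\ra$ on all of $\R_+\times\cQ_2^\sS$. In particular, $\psi(q+r)-\la\kappa,r\ra\ge f(t,q)-\tau t$ for $r\in\cQ_2^\sS$. By \eqref{e.support}, for all $q'\in\cQ_\infty^\sS$ and $r\in\cQ_2^\sS$,
\begin{equation*}
\max_{p\in\cP}\big\{\psi(q')+\la p,q-q'\ra+\la p-\kappa,r\ra\big\}\ge f(t,q)-\tau t.
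\end{equation*}
The expression in braces is continuous, affine in $p$ and convex in $(q',r)$, and $\cP$ is compact and convex. Under these conditions, Sion's minimax theorem \cite{Sion} allows us to exchange the maximum over $p$ with the infimum over $(q',r)$. So a single $p\in\cP$ satisfies the inequality for all $(q',r)$. Scaling $r$ shows that $p-\kappa\in\cQ^*$. Taking $r=0$ and the infimum over $q'$, we get
\begin{equation*}
f(t,q)-\tau t\le\la p,q\ra-\psi^*(p)\le f(t,q)-t\sH(p).
\end{equation*}
Since $t>0$, this gives $\tau\ge\sH(p)\ge\sH(\kappa)$.

\smallskip
\noindent\emph{Step 3: Uniqueness.}
We double the variables and use the Hilbert space form of the Borwein--Preiss principle \cite{BP}. It states that if $\Psi$ is continuous and bounded above on a closed subset of a Hilbert space, then for each $\delta>0$ there are points $\zeta,\zeta'$ such that $|\zeta-\zeta'|\le1$, $\Psi(\zeta)\ge\sup\Psi-\delta$, and $\Psi-\delta|\cdot-\zeta'|^2$ is maximal at $\zeta$.

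Let $u,v$ be $L$-Lipschitz solutions with the same initial condition, and suppose that $u>v$ somewhere. Then $u-v-\eta(t+t^2)>2\eta$ at some point, for some $\eta>0$. For $x=(t,q)$ and $x'=(t',q')$ in $\R_+\times\cQ_2^\sS$, set
\begin{equation*}
\Psi(x,x'):=u(x)-v(x')-\eta(t+t^2)-\eps^{-1}|x-x'|^2,
\end{equation*}
where $\eps>0$ satisfies $L^2\eps\le4\eta$. From $u(x)-v(x')\le2L\min(t,t')+L|x-x'|$, we get $\Psi\le2L\min(t,t')-\eta t^2+\eta$. Thus $2\eta<\sup\Psi<\infty$, and for $\delta<\eta$, the point $\zeta=(x,x')$ given by the principle has $t,t'>0$. We freeze each variable in turn and apply the viscosity inequalities. With $(\tau,\kappa):=2(x-x')/\eps$, they give
\begin{equation*}
\eta+\tau-\sH(\kappa)\le C\delta\qquad\text{and}\qquad\tau-\sH(\kappa)\ge-C\delta,
\end{equation*}
where $C$ depends only on the Lipschitz constant of $\sH$. This is impossible for small $\delta$. So $u\le v$, and $u=v$ by symmetry.
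\end{proof}

\section{Proof of the main result}
\label{s.conclusion}

Only the restriction to polynomials in Corollary~\ref{c.poly} remains to be lifted.

\begin{proof}[Proof of Theorem~\ref{t.main}]
Let $\xi_n$ be the sum of the terms of degree at most $n$ in \eqref{e.xi}, and let $\bar F_{N,n}$ and $f_n$ be defined with $\xi_n$ in place of $\xi$. The function $\psi$ is unchanged. On $[0,1]^\sS$, we have $0\le\xi-\xi_n\le\eps_n:=(\xi-\xi_n)(1,\ldots,1)$, and $\eps_n$ tends to zero. Hence $|f(t,q)-f_n(t,q)|\le t\eps_n$.

Write $H_N$ as the sum of the Hamiltonian associated with $\xi_n$ and an independent field $H_N'$ associated with $\xi-\xi_n$. For bounded $q$, let $\mu$ be the Gibbs measure on $(\sigma,\alpha)$ of the truncated model in \eqref{e.F}. Then
\begin{equation*}
\bar F_N(t,q)-\bar F_{N,n}(t,q)=t(\xi-\xi_n)(\lambda_N)-\frac1N\E\log\int e^{\sqrt{2t}H_N'}\,\d\mu.
\end{equation*}
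By Jensen's inequality, applied once to $\mu$ and once to $\E$, the last expectation lies between $0$ and $Nt(\xi-\xi_n)(\lambda_N)$. Thus $|\bar F_N(t,q)-\bar F_{N,n}(t,q)|\le t\eps_n$, and this extends to $q\in\cQ_1^\sS$ by \eqref{e.lip}. Corollary~\ref{c.poly} now gives $\limsup_N|\bar F_N(t,q)-f(t,q)|\le2t\eps_n$ for every $n$, which proves \eqref{e.main}. The second assertion of the theorem is Proposition~\ref{p.visc}.
\end{proof}

\end{document}
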